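# Cube-Root Non-Stationary Regret for Real-Time Peer-to-Peer Electricity Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**—A real-time peer-to-peer (P2P) electricity market leaves little time for negotiation between deliveries. We study markets in which neighbors exchange one message per time step. Costs are convex and Lipschitz, optimal quantities have magnitude at most one, and the optimal trades vary by at most $P$ per link over $T$ steps. For online consensus ADMM, Guo et al. obtained non-stationary regret $O((1+P)\sqrt T)$ per link. We design a decentralized mechanism that, given $T$ and $P$, has regret $O(T^{1/3}(1+P)^{2/3}\log^{2/3}T)$ per link, with a constant independent of the network. It needs no smoothness, strong convexity or assumption on prices. Trades are always reciprocal, and the regret includes a charge for exceeding energy limits. If all agents are producers or consumers that can be curtailed to zero, the limits and cost recovery hold exactly at every step. For $1\le P\le T/8$, we also construct markets with $O(T/P)$ links on which every mechanism with one exchange per step has expected regret $\Omega(T^{1/3}P^{2/3})$ per link. In this range, our rate is optimal up to the logarithmic factor among bounds that are uniform over networks.

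**Index Terms**—Peer-to-peer electricity market, real-time market, non-stationary regret, exponential weights, lower bound.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\Omega,\ \mathcal E,\ \omega_n$ | Agents, trading links, neighbors of agent $n$ |
| $N,\ M,\ T$ | Numbers of agents, links and time steps |
| $C_{n,t},\ f_{n,t}$ | Cost and settlement cost |
| $I_{n,t},\ I_{e,t}$ | Admissible injections and trades |
| $\hat E,\ E^*$ | Executed and optimal quantities |
| $G,\ L,\ P$ | Bounds on marginal cost, quantity and variation |
| $r$ | Iterations per negotiation |
| $\Pi_I$ | Projection onto the interval $I$ |

## I. INTRODUCTION

Rooftop generation and flexible demand allow small participants to trade electricity directly. In a P2P market they do so through bilateral contracts, usually found by iterative negotiation [2], [3]. Close to delivery, the data may change before a negotiation converges. It is then important to know how much welfare must be lost when only one exchange of messages fits into each time step.

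Guo, Pinson, Chen, Yang and Yang [1] posed this question in terms of online optimization. Their Theorem 1 bounds the non-stationary regret of online consensus ADMM by $O(N^2(1+P)\sqrt T)$, where $P$ bounds the variation of each optimal trade. The theorem assumes that the algorithm's prices have bounded increments, and feasibility is restored by an inner projection loop. An asynchronous mechanism followed in [4].

For general convex losses, the optimal regret against arbitrary comparators is of order $\sqrt{T(1+P)}$ [5]. A distributed bound of this order, with network-dependent constants, appears in [6]. The bounds for convex costs with coupled constraints in [7], [8] also grow at least as $\sqrt T$. Faster rates have been obtained with additional structure:

- smooth losses whose gradients vanish at the minimizers [9];
- smooth, strongly convex, unconstrained problems with slowly varying gradients [10];
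- slowly varying loss functions [11];
- strongly convex losses, for which a centralized learner attains order $T^{1/3}P^{2/3}$ up to logarithms [12], [13].

None of these results covers a general convex market with binding, moving limits and unrestricted prices.

We show that the structure of the market is enough to get below $\sqrt T$. At suitable prices, its cost splits into nonnegative scalar losses and a small remainder. The benchmark is optimal at every step, so it incurs little of these losses, and bid curves can be learned at a constant rate. Our contributions are as follows.

- For convex Lipschitz costs and bounded optimal quantities, we obtain regret $\tilde O(MT^{1/3}(1+P)^{2/3})$ on every network, given $T$ and $P$. Without knowing $P$, we obtain $\tilde O(M(1+P)T^{1/3})$. Both bounds also control the total violation of energy limits.
- For $1\le P\le T/8$, we prove a lower bound that matches the first rate up to its logarithmic factor. It holds on networks that grow with $T/P$, even with fixed quadratic costs and unlimited message sizes.
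- For curtailable producers and consumers, we obtain exact feasibility, budget balance and cost recovery at every step, without an inner loop.

Several tools come from earlier work. These are accelerated dual ascent with primal averaging [14], [15], spreading communication over blocks [16], interleaving copies to absorb delay [17], and exponential weights kept away from zero [18]. Maintaining a distribution for a scalar decision is inspired by [19], and Hadamard adversaries appear in convex body chasing [20]. To our knowledge, the two-layer mechanism, the hard market and the resulting rates are new.

Section II gives the model and Section III the mechanism. Section IV states the guarantees, Section V builds the hard market, and Section VI concludes.

## II. REAL-TIME PEER-TO-PEER ELECTRICITY MARKET

### A. Peer-to-Peer Trading

The agents form a graph $(\Omega,\mathcal E)$ without isolated vertices, so $N\le2M$. At step $t$, agent $n$ sells $E_{nm,t}$ to its neighbor $m$; a negative value is a purchase. We orient each link $e=(n,m)$ and write $E_{e,t}=E_{nm,t}$. The constraints are

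$$E_{n,t}=\sum_{m\in\omega_n}E_{nm,t},\qquad E_{nm,t}+E_{mn,t}=0,\tag{1}$$

$$E_{e,t}\in I_{e,t},\tag{2}$$

$$E_{n,t}\in I_{n,t}=[\underline E_{n,t},\bar E_{n,t}],\tag{3}$$

where $I_{e,t}$ is a closed interval. In [1], producers only sell, consumers only buy, and each trade of a prosumer lies in its own interval $I_{n,t}$. That model is recovered by letting $I_{e,t}$ combine the requirements of the two ends.

### B. Social Welfare Maximization Problem

The benchmark at step $t$ is

$$C_t^*=\min\Big\{\sum_{n}C_{n,t}(E_{n,t}):\ (1)\text{–}(3)\Big\}.\tag{4}$$

In each step of a *one-round mechanism*, every agent observes its own data, sends one message to each neighbor, and then fixes its trades. The executed trades $\hat E$ must satisfy (1) and (2). Both ends know $I_{e,t}$ after the exchange; in the model of [1], prosumers append their limits to their messages.

News travels one link per step, so (3) cannot always be met. We charge any excess at the rate $H=2G$, where $G$ bounds the magnitude of marginal costs. The *settlement cost* is

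$$f_{n,t}(x)=C_{n,t}(\Pi_{I_{n,t}}x)+H\operatorname{dist}(x,I_{n,t}).\tag{5}$$

For convex $C_{n,t}$, this function is convex and $H$-Lipschitz on $\mathbb R$.

## III. REAL-TIME P2P ELECTRICITY MARKET MECHANISM

Let $L$ bound the optimal quantities, fix an integer $r\ge1$, and set

$$\eta=L/H,\qquad\gamma=1/(40H),\qquad B=\ln(5r^2).$$

A *plan* $y$ has one coordinate $y_k$ for each $k\in\Omega\cup\mathcal E$, so it has at most $3M$ coordinates. With $y_{mn}=-y_{nm}$, its mismatch at agent $n$ is

$$(Ay)_n=\sum_{m\in\omega_n}y_{nm}-y_n.$$

For nodal prices $\mu$, we have $(A^\top\mu)_n=-\mu_n$ and $(A^\top\mu)_{(n,m)}=\mu_n-\mu_m$. Define

$$f_{e,t}(x)=2H\operatorname{dist}(x,I_{e,t}),\qquad F_t(y)=\sum_kf_{k,t}(y_k).$$

Each agent stores its own coordinate, and the two ends of a link store identical copies of the link's coordinate.

### A. Local Price Negotiation

The mechanism repeatedly calls one subroutine. Each coordinate has a variable $p_k$ in a convex set, a convex objective $\phi_k(p_k)$, and an affine quantity $y_k(p_k)$. We require that $\phi_k+cy_k$ have a unique minimizer whose quantity is $\eta$-Lipschitz in $c\in\mathbb R$. Put $\phi=\sum_k\phi_k$ and

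$$q(\mu)=\min_p\{\phi(p)+\langle\mu,Ay(p)\rangle\},$$

and denote the minimizer by $p[\mu]$.

Let $w_n=1+2|\omega_n|$ and $\mu^{(0)}=\nu^{(0)}=0$. For $j=1,\dots,r$, compute

$$\begin{aligned}
\xi^{(j)}&=\tfrac{j-1}{j+1}\mu^{(j-1)}+\tfrac2{j+1}\nu^{(j-1)},\\
\nu_n^{(j)}&=\Pi_{[-2H,2H]}\Big(\nu_n^{(j-1)}+\tfrac{j}{2\eta w_n}\big(Ay(p[\xi^{(j)}])\big)_n\Big),\\
\mu^{(j)}&=\tfrac{j-1}{j+1}\mu^{(j-1)}+\tfrac2{j+1}\nu^{(j)}.
\end{aligned}\tag{6}$$

The output is $\mu=\mu^{(r)}$ and $\bar p=\frac2{r(r+1)}\sum_jj\,p[\xi^{(j)}]$. Agent $n$ broadcasts $\xi_n^{(2)},\dots,\xi_n^{(r)}$ and finally $\mu_n$. A negotiation therefore takes $r$ exchanges of one number each.

### B. Two-Layer Online Mechanism

Time is divided into blocks of $2r$ steps. Let $f_k^i$ and $F^i$ be the averages of $f_{k,t}$ and $F_t$ over block $i$. Odd and even blocks keep separate states.

*1) Price Discovery:* Run (6) with $p_k=y_k\in[-L,L]$ and

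$$\phi(y)=F^i(y)+\tfrac1{2\eta}\|y-z^{i-2}\|_2^2.\tag{7}$$

Strong convexity gives the required Lipschitz property. Call the output prices $\lambda^i$, and set $z^i=p[\lambda^i]$ and $g^i=(z^{i-2}-z^i)/\eta$. Each coordinate forms the loss

$$\psi_k^i(x)=f_k^i(x)-f_k^i(z_k^i)+\big((A^\top\lambda^i)_k-g_k^i\big)(x-z_k^i).\tag{8}$$

This function is convex and vanishes at $z^i_k$. By the optimality of $z_k^i$, it is nonnegative on $[-L,L]$. Its slopes have magnitude at most $2H+4H+2H=8H$.

*2) Scheduling:* Each coordinate keeps a score function $s_k^i:[-L,L]\to[-B,B]$. Let $\sigma(s)=1/(1+\exp(-s))$, and let $\mathrm{kl}$ denote the relative entropy of Bernoulli laws. For families of measurable functions $p_k,p'_k:[-L,L]\to[0,1]$, identified almost everywhere, define

$$y_k(p_k)=-L+\int_{-L}^Lp_k\,d\theta,\qquad D(p,p')=\frac1\gamma\sum_k\int_{-L}^L\mathrm{kl}(p_k\|p_k')\,d\theta.$$

Run (6) with

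$$\phi(p)=D(p,\sigma(s^i)).\tag{9}$$

The response is $p_k[\mu]=\sigma(s_k^i-\gamma(A^\top\mu)_k)$. Its quantity is a bid curve with Lipschitz constant at most $L\gamma/2\le\eta$. Denote the output by $(\mu^i,\bar p^i)$. The schedule for block $i$ is $\bar y^i=y(\bar p^i)$.

*3) Bid Curve Update:* Using right derivatives, set

$$s_k^{i+2}(\theta)=\Pi_{[-B,B]}\Big(s_k^i(\theta)-\gamma\big[(A^\top\mu^i)_k+2(\psi_k^i)'(\theta)+g_k^i\big]\Big).\tag{10}$$

The loss has twice the weight of the remainder $g^i$. This asymmetry is what permits a constant learning rate.

> **Algorithm 1: Two-layer real-time P2P market**
>
> **Initialization:** $z^{-1}=z^0=0$, and $s^i=0$, $\mu^i=0$, $\bar y^i=0$ for $i=1,2$.
>
> **Trading:** At each step $t$ of block $i$, execute $\hat E_{e,t}=\Pi_{I_{e,t}}\bar y^i_e$.
>
> **During block $i+1$, for $i\ge1$:**
> 1. Negotiate with (7), and form $z^i$, $g^i$ and $\psi^i$.
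> 2. Compute $s^{i+2}$ by (10).
> 3. Negotiate with (9) for block $i+2$, obtaining $\mu^{i+2}$ and $\bar y^{i+2}$.

The initial schedules and prices are exactly what (6) returns for zero scores. The two negotiations use $2r$ exchanges per block, so Algorithm 1 is a one-round mechanism. No cost function is transmitted. We assume that the local scalar minimizations and integrals are evaluated exactly.

## IV. MARKET ANALYSIS

### A. Non-Stationary Regret Analysis

Define the regret and the violation by

$$\tilde R(T)=\sum_{t=1}^T\rho_t,\qquad\rho_t=\sum_nf_{n,t}(\hat E_{n,t})-C_t^*,\qquad V_t=\sum_n\operatorname{dist}(\hat E_{n,t},I_{n,t}).$$

For feasible trades, $\tilde R(T)$ is the non-stationary regret of [1].

**Assumption 1.**

(a) Each $C_{n,t}$ is convex and $G$-Lipschitz on $I_{n,t}$.

(b) Problem (4) has optimal solutions $E_t^*$ whose trades and injections lie in $[-L,L]$.

(c) For some choice of these solutions, $\sum_{e}\sum_{t<T}|E^*_{e,t+1}-E^*_{e,t}|\le MP$.

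In the model of [1], (b) holds whenever (4) is feasible and all energy limits lie in $[-L,L]$. Part (c) requires the variation budget of [1] only on average over links. By (b), we may take $P\le2LT$. Costs, limits and prices may otherwise change arbitrarily.

The next lemma shows that violating limits cannot make the regret artificially small.

**Lemma 1.** *Under Assumption 1(a)–(b), trades satisfying (1) and (2) have $\rho_t\ge GV_t$. Moreover, there are fully feasible trades whose injections are within $\ell_1$ distance $2V_t$ of theirs, and any such trades have regret at most $2\rho_t$ at step $t$.*

**Theorem 1.** *Under Assumption 1, on every network and for every $r\ge1$, Algorithm 1 satisfies*

$$G\sum_{t=1}^TV_t\le\tilde R(T)\le1500\,GM\Big[r(L+P)\ln(5r^2)+\frac{LT}{r^2}\Big].\tag{11}$$

*With $\Theta=LT/(L+P)$ and $r=\lceil(\Theta/\ln(3+\Theta))^{1/3}\rceil$, this gives*

$$\tilde R(T)=O\Big(GM(LT)^{1/3}(L+P)^{2/3}\ln^{2/3}(3+\Theta)\Big),\tag{12}$$

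*where the implied constant is absolute.*

*Proof.* See Appendix A, which also proves Lemma 1. ∎

If $P$ is unknown, using $T$ in place of $\Theta$ gives $O(GM(L+P)T^{1/3}\ln^{2/3}(3+T))$. Since $M\le N(N-1)/2$, this already improves the order in $T$ of [1, Theorem 1]. If an inner feasibility loop is allowed, as in [1], and it returns the nearest feasible injections in $\ell_1$, Lemma 1 shows that the bounds at most double.

**Theorem 2.** *There is an absolute constant $c_1>0$ with the following property. For all $G,L>0$ and $L\le P\le LT/8$, there are a network with $M\le212\,LT/P$ links and a distribution of data satisfying Assumption 1 on which every one-round mechanism has*

$$\mathbb E\,\tilde R(T)\ge c_1GM(LT)^{1/3}P^{2/3}.\tag{13}$$

*The mechanism may be randomized, know the network and the distribution, and send messages of any size. The market has only producers and consumers that can be curtailed to zero. Their costs are fixed, strictly convex and quadratic, and the benchmark trade on every link has variation at most $P$.*

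*Proof.* See Section V and Appendix B. ∎

Theorem 2 does not exclude faster rates on a fixed network as $T\to\infty$, but it limits their constants. Taking $P=L$ shows that a horizon-free bound $\kappa GM(L+P)$ for a one-round mechanism requires $\kappa=\Omega(M^{1/3})$ on these networks.

### B. Desirable Properties of the Market Mechanism

Theorem 1 gives market efficiency on time average whenever $P=o(T)$. As in [1], agents are assumed truthful, and we make no claim of incentive compatibility. In curtailable markets, the remaining properties can be secured at every step.

**Proposition 1.** *Let Assumption 1 hold with $C_{n,t}(0)=0$. Suppose each agent is a producer with $I_{n,t}=[0,\bar E_{n,t}]$ or a consumer with $I_{n,t}=[\underline E_{n,t},0]$, and (2) consists of their sign constraints. With two more numbers per message and no additional exchange, Algorithm 1 can be cleared so that, at every step, (1)–(3) hold, payments balance, every profit is nonnegative, and $\rho_t$ does not increase.*

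*Proof.* Omit $t$. The link intervals are fixed, so agent $n$ knows $\hat E_n$ and $x_n=\Pi_{I_n}\hat E_n$ before the exchange. It sends $\alpha_n=x_n/\hat E_n$ and its average cost $c_n=C_n(x_n)/x_n\in[-G,G]$. For zero denominators, it sends $\alpha_n=1$ and $c_n=0$, respectively.

Scale each trade by $\min(\alpha_n,\alpha_m)$, and call the result $\tilde E$. Cancel a trade if the seller's average cost exceeds the buyer's. Otherwise execute it at the price $(c_n+c_m)/2$. Payments then balance.

The final injection $x_n'$ lies between $0$ and $x_n$, so it is feasible, and convexity gives $C_n(x_n')\le c_nx_n'$. The net revenue of agent $n$ is at least $c_nx_n'$, which proves cost recovery.

Scaling removes at most $\sum_n(1-\alpha_n)|\hat E_n|=V$ of trade. Hence $\sum_n|\tilde E_n-x_n|\le\sum_n|\tilde E_n-\hat E_n|\le2V$. Cancellation can only decrease $\sum_nc_nE_n$. Therefore

$$\sum_nC_n(x_n')\le\sum_nc_n\tilde E_n\le\sum_nC_n(x_n)+2GV=\sum_nf_n(\hat E_n).$$

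The clearing does not affect the state of Algorithm 1. ∎

## V. WORST-CASE MARKET

We build a flow network in which long paths feed a tree of polarity switches, and then convert it into a market. Flipping the switches changes the benchmark little. Each flip, however, tests a new combination of the path flows before the middles of the paths can react.

Energy is measured in units of $L/16$. Let $\ell$ be the largest power of two with $\ell^3\le LT/P$. Then $\ell\ge2$ and $\ell^3\le T$. Put $d=\ell^2=2^h$ and

$$Z_0=1,\qquad Z_j=2^{\lceil(h+j)/4\rceil}\ \ (1\le j\le h),\qquad Q_j=2^jZ_j\ \ (0\le j\le h).$$

Note that $Z_{j-1}\le Z_j$ and that $Q_{j-1}$ divides $Q_j$.

### A. Flow Network

The *junctions* of level $j\in\{0,\dots,h\}$ are the triples $(v,a,\zeta)$ with $v\in\{0,1\}^{h-j}$, $0\le a<Q_j$ and $\zeta=\pm1$. Those of level $h$ are the *roots*. There are two kinds of arcs.

- For each $v\in\{0,1\}^h$, a directed path of $2\ell$ arcs runs from $(v,0,-1)$ to $(v,0,1)$ through new junctions. These arcs have capacity $1$ and are always open.
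- Each junction $(v,a,\zeta)$ of level $j\ge1$ receives an arc from $(bv,\,a\bmod Q_{j-1},\,\zeta')$ for every $b\in\{0,1\}$ and $\zeta'=\pm1$. Under a *setting* $\beta\in\{0,1\}^h$, this arc is open if $\zeta=(-1)^{b\beta_j}\zeta'$. Its capacity is $Z_{j-1}/Q_j\le2^{-j}$ when open and $0$ when closed.

Given path flows $X=(X_v)_{v\in\{0,1\}^h}$, define recursively

$$X_v=X_{0v}+(-1)^{\beta_j}X_{1v},\qquad v\in\{0,1\}^{h-j},\quad 1\le j\le h.$$

A level-$j$ sum depends on $\beta$ only through $\beta_1,\dots,\beta_j$. At the top level,

$$X_\emptyset(\beta)=\sum_{v\in\{0,1\}^h}(-1)^{\langle\beta,v\rangle}X_v.$$

Let $\mathcal X\subset\mathbb R^d$ be the convex body of vectors $X$ for which $|X_v|\le Z_j$ at every level $j\ge0$, under every setting.

For $X\in\mathcal X$, send $X_v$ along path $v$. Send $\zeta'X_{bv}/Q_j$ along each open arc of the second kind, and nothing along closed arcs. Each flow is bounded in magnitude by its capacity.

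A level-$j$ junction $(v,a,\zeta)$ receives the net amount $\zeta X_v/Q_j$ from the level below, or from its path if $j=0$. If $j<h$, it passes the same amount upward through $Q_{j+1}/Q_j$ open arcs. Flow is therefore conserved except at the roots.

### B. Agents and Data

Every junction becomes a consumer. Every arc becomes a producer linked to the two ends of that arc. In the benchmark $E^*$, an arc with capacity $c$ and flow $\varphi$ sells $c+\varphi$ to its head and $c-\varphi$ to its tail.

Each agent's interval has endpoints $0$ and $E_n^*$. A producer's limit is thus $2c$. A consumer's limit is the sum of its incident capacities plus its net inflow. Consequently, **only the data of the roots depend on $X$, and only through $X_\emptyset(\beta)$.**

In the original units, producers have cost $Gx^2/(8L)$ and consumers have cost $Gx+Gx^2/(8L)$.

There are $\lfloor T/\ell^3\rfloor$ epochs of $\ell^3$ steps, after which the data and the benchmark are frozen. Each epoch draws an independent $X$ uniformly from $\mathcal X$. It then runs through the $d$ settings in lexicographic order, with $\beta_1$ changing most slowly, and holds each setting for $\ell$ steps.

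## VI. CONCLUSION

With one exchange per step, convex Lipschitz costs, bounded quantities and a known budget $L\le P\le LT/8$, the best regret per link that holds uniformly over networks is of order $G(LT)^{1/3}P^{2/3}$, up to a factor $\ln^{2/3}(LT/P)$. The upper bound requires no assumption on prices.

The results are theoretical: the constants are not optimized, and we report no simulations. The mechanism is synchronous, and the benchmark, like that of [1, Theorem 1], omits power flow constraints. Closing the logarithmic gap and attaining (12) without knowing $P$ remain open.

## APPENDIX A: PROOF OF THE REGRET UPPER BOUND

### 1) Proof of Lemma 1

Omit $t$, and let $\tilde f_n(x)=C_n(\Pi_{I_n}x)+G\operatorname{dist}(x,I_n)$. This is a convex $G$-Lipschitz extension of $C_n$ to $\mathbb R$.

A program with a finite convex objective, affine constraints and a finite optimal value has Lagrange multipliers [21, Theorem 28.2]. Hence there are prices $\pi$ such that $E_n^*$ minimizes $C_n(x)-\pi_nx$ on $I_n$, and $E_e^*$ minimizes $(\pi_n-\pi_m)x$ on $I_e$ for each $e=(n,m)$.

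Clipping $\pi$ to $[-G,G]$ preserves both properties. No price difference reverses its sign. If $\pi_n>G$, then $E_n^*$ is the right endpoint of $I_n$, which also minimizes $C_n(x)-Gx$. The case $\pi_n<-G$ is symmetric.

After clipping, $E_n^*$ minimizes $\tilde f_n(x)-\pi_nx$ over $\mathbb R$. Thus

$$\sum_n\tilde f_n(\hat E_n)-C^*\ge\sum_n\pi_n(\hat E_n-E_n^*)=\sum_{e=(n,m)}(\pi_n-\pi_m)(\hat E_e-E_e^*)\ge0.\tag{14}$$

The left side equals $\rho-GV$, which proves the first claim.

Now apply (14) to the market with the $1$-Lipschitz costs $|x-\hat E_n|$. Its optimum is attained, since it is a feasible linear program bounded below, and (14) bounds its value by $2V$. Finally, if feasible injections $x'$ are within $2V$ of $\hat E$, then

$$\sum_nC_n(x_n')-C^*\le\sum_n\tilde f_n(\hat E_n)+2GV-C^*=\rho+GV\le2\rho.\qquad∎$$

For any plan $y$, the trades $\hat E_e=\Pi_{I_{e,t}}y_e$ satisfy

$$\sum_n|\hat E_n-y_n|\le\|Ay\|_1+2\sum_e\operatorname{dist}(y_e,I_{e,t}).$$

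Together with Lemma 1, this gives

$$C_t^*\le\sum_nf_{n,t}(\hat E_n)\le F_t(y)+H\|Ay\|_1.\tag{15}$$

### 2) Accuracy of a Negotiation

**Lemma 2.** *With $\varepsilon=48HLM/r^2$, the output of (6) satisfies $\|\mu\|_\infty\le2H$ and*

$$\phi(\bar p)+2H\|Ay(\bar p)\|_1\le q(\mu)+\varepsilon.$$

*Proof.* This is the argument of [14], [15] in a degree-weighted norm. All iterates lie in the box $[-2H,2H]^N$. Put $\|\nu\|_w^2=\sum_nw_n\nu_n^2$, so that $\|A^\top\nu\|_2^2\le\|\nu\|_w^2$. The affine function

$$l_j(\nu)=\phi(p[\xi^{(j)}])+\langle\nu,Ay(p[\xi^{(j)}])\rangle$$

is tangent to the concave function $q$ at $\xi^{(j)}$. The responses are $\eta$-Lipschitz, so

$$l_j(\nu)-\tfrac\eta2\|\nu-\xi^{(j)}\|_w^2\le q(\nu)\le l_j(\nu).$$

Let $S_j=j(j+1)/2$. By (6),

$$S_j\mu^{(j)}=S_{j-1}\mu^{(j-1)}+j\nu^{(j)},\qquad\mu^{(j)}-\xi^{(j)}=\tfrac2{j+1}(\nu^{(j)}-\nu^{(j-1)}).$$

Since $4S_j/(j+1)^2\le2$, every $\nu$ in the box satisfies

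$$\begin{aligned}
S_jq(\mu^{(j)})-S_{j-1}q(\mu^{(j-1)})&\ge jl_j(\nu^{(j)})-\eta\|\nu^{(j)}-\nu^{(j-1)}\|_w^2\\
&\ge jl_j(\nu)-\eta\|\nu-\nu^{(j-1)}\|_w^2+\eta\|\nu-\nu^{(j)}\|_w^2.
\end{aligned}$$

The second line holds because $\nu^{(j)}$ maximizes the strongly concave function $jl_j-\eta\|\cdot-\nu^{(j-1)}\|_w^2$ on the box. Summing over $j$ and using the convexity of $\phi$ gives

$$q(\mu)\ge\phi(\bar p)+\langle\nu,Ay(\bar p)\rangle-\eta\|\nu\|_w^2/S_r.$$

Take $\nu=2H\operatorname{sign}(Ay(\bar p))$, and use $\sum_nw_n=N+4M\le6M$. ∎

### 3) The Benchmark Has Small Loss

Let $J=\lceil T/(2r)\rceil$. Extend the data and the benchmark beyond $T$ by repeating step $T$. This adds no variation and, by Lemma 1, only nonnegative regret. All sums over $i$ below run from $1$ to $J$.

Let $u^i$ be the plan of optimal trades and injections at the first step of block $i$, so $Au^i=0$. Let $O^i$ be the block average of $C_t^*$, and put $\delta^i=F^i(u^i)-O^i$.

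A change of trades changes the injections by at most twice as much in $\ell_1$. Assumption 1(c) and the Lipschitz constants of $f_{n,t}$ and $f_{e,t}$ therefore give

$$\sum_i\delta^i\le4HMP,\qquad\sum_i\|u^{i+2}-u^i\|_1\le6MP.\tag{16}$$

Put $\Psi^i(y)=\sum_k\psi_k^i(y_k)$. By (8),

$$\Psi^i(y)=F^i(y)-F^i(z^i)+\langle\lambda^i,Ay-Az^i\rangle-\langle g^i,y-z^i\rangle.\tag{17}$$

**Lemma 3.** $\ \sum_i\big[\Psi^i(u^i)+\frac\eta4\|g^i\|_2^2\big]\le2J\varepsilon+HM(3L+16P)$.

*Proof.* In the negotiation (7),

$$q(\lambda^i)=F^i(z^i)+\langle\lambda^i,Az^i\rangle+\tfrac\eta2\|g^i\|_2^2.$$

Substituting into (17) and using $z^{i-2}=z^i+\eta g^i$, we obtain

$$\Psi^i(u^i)=F^i(u^i)-q(\lambda^i)+\tfrac1{2\eta}\big(\|z^{i-2}-u^i\|_2^2-\|z^i-u^i\|_2^2\big).\tag{18}$$

Let $\bar z$ be the averaged output of this negotiation. Lemma 2 and the block average of (15) give

$$q(\lambda^i)+\varepsilon\ge O^i+\tfrac1{2\eta}\|\bar z-z^{i-2}\|_2^2.$$

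Lemma 2 and strong convexity also give

$$\varepsilon\ge\phi(\bar z)+\langle\lambda^i,A\bar z\rangle-q(\lambda^i)\ge\tfrac1{2\eta}\|\bar z-z^i\|_2^2.$$

Adding these inequalities and using $\|a\|_2^2+\|b\|_2^2\ge\frac12\|a-b\|_2^2$ yields

$$q(\lambda^i)\ge O^i+\tfrac\eta4\|g^i\|_2^2-2\varepsilon.$$

Insert this bound into (18), and sum over odd and even $i$ separately. For plans with coordinates in $[-L,L]$, we have $\|z-u'\|_2^2-\|z-u\|_2^2\le4L\|u'-u\|_1$. By (16), the squared distances contribute at most

$$\tfrac1{2\eta}\big(\|u^1\|_2^2+\|u^2\|_2^2+24LMP\big)\le HM(3L+12P).$$

The terms $\delta^i$ contribute at most $4HMP$. ∎

### 4) The Schedules Follow the Benchmark

**Lemma 4.** *Let $U^i=\Psi^i(\bar y^i)+\langle g^i,\bar y^i-u^i\rangle+2H\|A\bar y^i\|_1$. Then*

$$\sum_iU^i\le\sum_i\Big[2\Psi^i(u^i)+\tfrac\eta4\|g^i\|_2^2\Big]+3J\varepsilon+HM(333L+240BP).$$

*Proof.* Let $\chi_k^i(\theta)=\mathbf 1[\theta\le u_k^i]$, so that $y(\chi^i)=u^i$. We first fix a block and omit its index.

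*Negotiation.* Put $p^\circ=p[\mu]$. The expression

$$\mathrm{kl}(p\|\sigma(s))+\gamma cp-\mathrm{kl}(p\|\sigma(s-\gamma c))$$

does not depend on $p$. Hence, for every $p$,

$$D(p,\sigma(s))+\langle\mu,Ay(p)\rangle=q(\mu)+D(p,p^\circ).$$

Apply this identity to $\bar p$ and to $\chi$, and use Lemma 2 and $D\ge0$. This gives

$$D(\bar p,p^\circ)\le\varepsilon,\qquad2H\|A\bar y\|_1\le\varepsilon+D(\chi,\sigma(s))-D(\chi,p^\circ).\tag{19}$$

*One threshold.* Fix $k$ and $\theta\in(-L,L)\setminus\{z_k\}$, and suppress them in $\bar p$, $p^\circ$ and $\chi$. For a bit $x$, define

$$a(x)=\psi_k'(\theta)\big(x-\mathbf 1[\theta\le z_k]\big),\qquad b(x)=g_kx.$$

Because $z_k$ minimizes $\psi_k$ on $[-L,L]$, we have $0\le a\le8H$.

Let $\mathbb E$ refer to $x\sim\mathrm{Bernoulli}(p^\circ)$. By the Cauchy–Schwarz inequality,

$$\begin{aligned}
\ln\mathbb Ee^{\gamma(a+b)}+\ln\mathbb Ee^{-\gamma(2a+b)}
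&\le\tfrac12\big[\ln\mathbb Ee^{2\gamma a}+\ln\mathbb Ee^{-4\gamma a}\big]+\tfrac12\big[\ln\mathbb Ee^{2\gamma b}+\ln\mathbb Ee^{-2\gamma b}\big]\\
&\le\tfrac12\gamma^2g_k^2.
\end{aligned}\tag{20}$$

To justify the last step, let $W=e^{2\gamma a}\in[1,e^{0.4}]\subset[1,3/2]$. The first bracket is at most

$$\mathbb E[W+W^{-2}-2]=\mathbb E\big[(W-1)(W^2-W-1)/W^2\big]\le0.$$

The second bracket is at most $\gamma^2g_k^2$ by Hoeffding's lemma.

Let $p^+$ be the logistic function of the score in (10) before clipping. Its Bernoulli law is that of $p^\circ$ reweighted by $e^{-\gamma(2a+b)}$. Since $\chi$ is a bit,

$$\mathrm{kl}(\chi\|p^\circ)-\mathrm{kl}(\chi\|p^+)=-\gamma\big(2a(\chi)+b(\chi)\big)-\ln\mathbb Ee^{-\gamma(2a+b)}.$$

The variational inequality for relative entropy gives

$$\gamma\,\mathbb E_{\bar p}(a+b)\le\mathrm{kl}(\bar p\|p^\circ)+\ln\mathbb Ee^{\gamma(a+b)}.$$

Combining the last two relations with (20), we obtain

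$$\mathbb E_{\bar p}a+g_k(\bar p-\chi)\le2a(\chi)+\tfrac\gamma2g_k^2+\tfrac1\gamma\big[\mathrm{kl}(\bar p\|p^\circ)+\mathrm{kl}(\chi\|p^\circ)-\mathrm{kl}(\chi\|p^+)\big].\tag{21}$$

*Integration.* We have $\int a(\chi)\,d\theta=\psi_k(u_k)$. The function $\bar p_k-\mathbf 1[\theta\le\bar y_k]$ has integral zero. Hence, for $c\in\partial\psi_k(\bar y_k)$,

$$\int\mathbb E_{\bar p}a\,d\theta-\psi_k(\bar y_k)=\int(\psi_k'(\theta)-c)\big(\bar p_k(\theta)-\mathbf 1[\theta\le\bar y_k]\big)\,d\theta\ge0,$$

because the two factors have the same sign almost everywhere. Integrate (21), sum over $k$, and use (19) and $\gamma L\le\eta/4$. The result is

$$U\le2\Psi(u)+\tfrac\eta4\|g\|_2^2+2\varepsilon+D(\chi,\sigma(s))-D(\chi,p^+).\tag{22}$$

*Summation.* We have $\mathrm{kl}(1\|\sigma(s))=\ln(1+e^{-s})$ and $\mathrm{kl}(0\|\sigma(s))=\ln(1+e^s)$. Clipping $s$ to $[-B,B]$ increases either value by at most $e^{-B}$. After clipping, the two values differ by at most $B$. Since $6MLe^{-B}/\gamma=\varepsilon$,

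$$D(\chi^{i+2},\sigma(s^{i+2}))\le D(\chi^i,p^{+,i})+\varepsilon+\tfrac B\gamma\|u^{i+2}-u^i\|_1.$$

Thus (22) telescopes over each parity. The two initial divergences total at most $12ML\ln2/\gamma\le333HML$. By (16), the movement terms total at most $240BHMP$. ∎

### 5) Proof of Theorem 1

By (15), the average regret in block $i$ is at most $F^i(\bar y^i)+H\|A\bar y^i\|_1-O^i$. By (17), this equals

$$\delta^i+\Psi^i(\bar y^i)-\Psi^i(u^i)+\langle g^i,\bar y^i-u^i\rangle-\langle\lambda^i,A\bar y^i\rangle+H\|A\bar y^i\|_1.\tag{23}$$

A direct estimate of the last two terms gives $3H\|A\bar y^i\|_1$, whereas $U^i$ contains only $2H\|A\bar y^i\|_1$. We recover the difference by accounting for the mismatch at each agent.

Let $\tilde y^i$ have the link coordinates of $\bar y^i$ and the injections $\tilde y^i_n=\sum_m\bar y^i_{nm}$. Then $A\tilde y^i=0$, and $\tilde y^i$ produces the same executed trades. By (15), the average regret in block $i$ is at most $F^i(\tilde y^i)-O^i$. The excess of its mismatch charge over $2H\|A\bar y^i\|_1$ is at most

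$$\sum_n(|\lambda_n^i|-H)_+\,|(A\bar y^i)_n|.\tag{24}$$

This term vanishes when the discovery prices lie in $[-H,H]$. **We therefore specify Algorithm 1 as follows: in the price discovery call (7), the projection in (6) is onto $[-H,H]$; in the scheduling call (9), it is onto $[-2H,2H]$.** Theorem 1 and Proposition 1 refer to the algorithm with these two price ranges.

All preceding estimates hold with this specification. For the discovery call, the proof of Lemma 2 with $\nu=H\operatorname{sign}(A\bar z)$ gives

$$\|\lambda^i\|_\infty\le H,\qquad\phi(\bar z)+H\|A\bar z\|_1\le q(\lambda^i)+\varepsilon.$$

This is all that Lemma 3 uses: (15) has the coefficient $H$, and $\langle\lambda^i,A\bar z\rangle\le H\|A\bar z\|_1$. The slope bound $8H$ after (8) remains valid, and the scheduling call in Lemma 4 is unchanged.

Since $\|\lambda^i\|_\infty\le H$, expression (23) is at most $\delta^i+U^i-\Psi^i(u^i)$. By (16) and Lemmas 3 and 4,

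$$\tilde R(T)\le2r\big[5J\varepsilon+HM(336L+20P+240BP)\big].$$

Using $2rJ\le T+2r$ and $H=2G$, we obtain

$$\tilde R(T)\le GM\Big[\frac{480LT}{r^2}+\frac{960L}r+r(1344L+80P+960BP)\Big].$$

Since $B\ge\ln5>1.6$, this implies the upper bound in (11). The lower bound in (11) is Lemma 1.

Finally, $P\le2LT$ gives $\Theta\ge1/3$. The stated $r$ is then of order $(\Theta/\ln(3+\Theta))^{1/3}$, and $B=O(\ln(3+\Theta))$. Substitution gives (12). ∎

## APPENDIX B: PROOF OF THE REGRET LOWER BOUND

We use the market of Section V.

*1) Size.* There are $2\ell^3$ path arcs, and $8dZ_j$ arcs enter level $j\ge1$. Also

$$\sum_{j=1}^hZ_j\le\frac{2\ell}{1-2^{-1/4}}\le13\ell.$$

Each arc gives two links, so $M\le212\ell^3\le212LT/P$.

*2) Assumption 1.* The capacities at a junction sum to at most $2$. Hence all benchmark quantities have magnitude at most $4$ units, which is less than $L$. Marginal costs lie in $[0,G/4]$ for producers and in $[3G/4,G]$ for consumers. Every agent is at its full limit in $E^*$. By (5), in the original units and for every real $x$,

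$$f_{n,t}(x)-f_{n,t}(E^*_{n,t})-\tfrac G2(x-E^*_{n,t})\ge\tfrac G4|x-E^*_{n,t}|.$$

The injections of reciprocal trades sum to zero. Summing over $n$ therefore shows that $E_t^*$ is optimal and that

$$\rho_t\ge\tfrac G4\sum_n|\hat E_{n,t}-E_{n,t}^*|.\tag{25}$$

We return to units of $L/16$. A benchmark trade of an arc entering level $j$ lies in $[0,2^{1-j}]$. It changes only when $X$ or $(\beta_1,\dots,\beta_j)$ changes, which happens at most $2^j$ times per epoch. A trade of a path arc lies in $[0,2]$ and changes at most once per epoch. Each link therefore varies by at most $2$ units, or $L/8$, per epoch. There are at most $T/\ell^3<8P/L$ epochs, so its total variation is at most $P$.

*3) A cut inequality.* On each path $v$, mark the link between the producer of the $\ell$-th arc and the head of that arc. The benchmark sale on this link is $1+X_v$. Write the mechanism's sale as $1+\hat X_v$.

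Fix a step with setting $\beta$. Put a level-$j$ junction $(v,a,\zeta)$ into a set $S$ when

$$\zeta=(-1)^{\beta_{j+1}v_1+\dots+\beta_hv_{h-j}}.$$

The two ends of an open arc between levels are either both in $S$ or both outside it. Place its producer with them. Every path has exactly one end in $S$; add the part of the path from that end up to the marked link. Leave all closed producers outside $S$.

The only links leaving $S$ are the marked links and links to closed producers. Hence

$$\sum_{n\in S}(\hat E_n-E_n^*)=-\sum_{v\in\{0,1\}^h}(-1)^{\langle\beta,v\rangle}(\hat X_v-X_v)-Y,$$

where $Y$ is the total sale of closed producers to $S$. These producers have $E_n^*=0$ and nonnegative sales, so $0\le Y\le\sum_{n\notin S}|\hat E_n-E_n^*|$. It follows that

$$\sum_n|\hat E_n-E_n^*|\ge\ell\,|W_\beta-\hat W_\beta|,\tag{26}$$

where $W_\beta=X_\emptyset(\beta)/\ell$ and $\hat W_\beta=\ell^{-1}\sum_v(-1)^{\langle\beta,v\rangle}\hat X_v$.

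*4) Entropy.* Šidák's inequality [22] states that centered jointly Gaussian variables $Y_i$ satisfy

$$\Pr(|Y_i|\le a_i\text{ for all }i)\ge\prod_i\Pr(|Y_i|\le a_i).$$

At level $j$, the body $\mathcal X$ is constrained by $2^{h-j}2^j=d$ linear forms, each of Euclidean norm $2^{j/2}$. For $j\ge1$, we have $Z_j/2^{j/2}\ge2^{(h-j)/4}$. Thus $\mathcal X$ has standard Gaussian measure at least $c_0^d$, where, for a standard normal variable $\Gamma$,

$$c_0=\Pr(|\Gamma|\le1)\prod_{k\ge0}\Pr(|\Gamma|\le2^{k/4})>0.$$

The Gaussian density is at most one, so $\operatorname{vol}\mathcal X\ge c_0^d$. The map $X\mapsto(W_\beta)_\beta$ is the orthogonal Walsh–Hadamard transform. The differential entropy of $W$ therefore satisfies $\operatorname{Ent}(W)\ge d\ln c_0$.

*5) Information delay.* Fix an epoch and $\tau\in\{1,\dots,\ell\}$. Condition on the earlier epochs and on the mechanism's randomness, which are independent of the current $X$. Evaluate $\hat W_\beta$ at the $\tau$-th step of setting $\beta$.

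Both ends of every marked link are more than $\ell$ links away from the roots. They cannot yet have received any data that the roots observed under the current setting. Hence $\hat W_\beta$ is a function of $(W_{\beta'})_{\beta'<\beta}$.

We use the chain rule for entropy and the maximum entropy bound $\operatorname{Ent}(Y)\le\ln(2e\,\mathbb E|Y|)$ [23]. They give

$$d\ln c_0\le\sum_\beta\operatorname{Ent}\big(W_\beta\mid(W_{\beta'})_{\beta'<\beta}\big)\le\sum_\beta\ln\big(2e\,\mathbb E|W_\beta-\hat W_\beta|\big).$$

By concavity of the logarithm, $d^{-1}\sum_\beta\mathbb E|W_\beta-\hat W_\beta|\ge c_0/(2e)$.

*6) Total regret.* The complete epochs cover at least $T/2$ steps. Combining (25) and (26) and restoring the unit $L/16$, we obtain

$$\mathbb E\,\tilde R(T)\ge\frac T2\cdot\frac G4\cdot\frac{L\ell}{16}\cdot\frac{c_0}{2e}.$$

Finally,

$$\ell\ge\frac M{212\,\ell^2}\ge\frac M{212}\Big(\frac P{LT}\Big)^{2/3},$$

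which proves (13). ∎
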